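# Sharp Error Rates for Lipschitz Triangular Maps: Joint MMD Training Can Beat Conditional MMD Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triangular transport map can be trained by minimizing a maximum mean discrepancy (MMD) between joint laws or an average MMD between conditionals. Martino, Hosseini, Sagiv and Taghvaei prove fast rates for the conditional objective over small classes and recommend it over the joint one. We show that the ranking reverses over the class of monotone triangular maps that are Lipschitz in a $d$-dimensional conditioning variable, even though the error is measured by the conditional MMD. With $m$ observations and $n$ reference draws per observation, the conditional minimizer has worst-case error of exact order $m^{-1/d}+(mn)^{-1/(d+1)}$ for $d\ge3$. It is also slow at fixed targets. For fixed $n$ and finitely supported additive noise, its error has exact order $m^{-4/(4d+3)}$ in every dimension, up to logarithms when $d=1$. This holds even when the response is a fair coin independent of the conditioning variable. Over the same class, the joint minimizer attains the minimax rate $m^{-2/(d+2)}$ with one reference draw per observation.

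## 1. Introduction

A conditional generator is a map $T(y,v)$ that turns reference noise $v$ into a sample from an approximation of $\nu(\cdot\mid y)$. Martino, Hosseini, Sagiv and Taghvaei [1] measure its quality by the squared MMD between the true and generated conditionals, averaged over $y$. They compare two ways of fitting $T$ to $m$ samples of $\nu$.

The *conditional* estimator minimizes an unbiased surrogate of this error, computed from $n$ reference draws per observation. For classes with entropy exponent $\gamma<1$, they bound its stochastic error by $(\log m/m)^{2/(2+\gamma)}+(mn)^{-1/2}$. They remark that a term $m^{-1/\gamma}$ enters the bound for larger classes. The *joint* estimator minimizes an MMD between joint empirical measures. For it they obtain weaker guarantees and, under misspecification, inconsistency. They conclude that training should target the conditional error. We ask:

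*How far do the guarantees for the conditional estimator extend, and does it remain the better choice over a rich class?*

The following consequence of our results shows that it need not.

**Example 1.** Let $Y$ be uniform on $[0,1]^2$ and let $U=\pm1$ be an independent fair coin. Fit a bounded map that is nondecreasing in $v$ and $1$-Lipschitz in $y$. The model is well specified. For any fixed $n\ge2$, the conditional estimator has error of order $m^{-4/11}$. The joint estimator has error $O(m^{-1/2})$.

### 1.1. Overview of main results

The table gives the order of the expected error for the Gaussian response kernel.

| Estimator | Worst case over the class | Fixed target with finitely supported noise |
|---|---|---|
| Conditional, $n$ draws | $m^{-1/d}+(mn)^{-1/(d+1)}$ | $(mn)^{-4/(4d+3)}$ |
| Joint, one draw | $m^{-2/(d+2)}$, which is minimax | at most $m^{-2/(d+2)}$ |

**Worst-case error of the conditional estimator.** Theorem 4.1 gives matching bounds for $d\ge3$ and all $2\le n\le\infty$. No number of reference draws makes this estimator minimax.

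**Error at fixed targets.** Theorem 4.4 gives matching bounds for $d\ge2$ and $n\le m^\theta$ with $\theta<3/(4d)$. For $d=1$ and fixed $n$, the bounds match up to logarithms. Spreading an atom over a width $t$ costs only $t^4$ in squared MMD, and it gives the map room to fit its own reference draws.

**Optimality of the joint estimator.** Theorem 5.1 shows that this overfitting does not affect the rate of the joint estimator.

### 1.2. Outline

Section 2 collects notation and tools, and Section 3 defines the estimators. Sections 4 and 5 state the results. The proofs are in Appendices A and B.

### 1.3. Related literature

The conditional objective goes back to [13, 9], and engression [14] is its energy-distance version. Upper bounds for it appear in [1] and, for networks of tuned size, in [4]. A nearest-neighbor variant is analyzed in [5]. Alquier and Gerber [2] compare joint and conditional MMD estimators with respect to robustness.

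Song, Ma, Yang and Shao [15] prove that a risk gap of order $(mn)^{-1/2}$ is needed to rank two black-box generators. Their bound concerns testing and applies to every procedure. Ours concern training, and separate two estimators that use the same class and the same data.

Empirical risk minimization can be suboptimal over large classes [3], including natural ones [10]. The closest work is on least squares in Lipschitz regression [19, 20]. In particular, [20] finds the worst-case sup-norm rate $m^{-1/(2d)}$ for $d\ge3$. Our term $m^{-1/d}$ is the counterpart of this known phenomenon. We take from [10, 11] the strategy of placing a target whose neighborhood has low complexity next to a point of high complexity.

The rates $(mn)^{-1/(d+1)}$ and $(mn)^{-4/(4d+3)}$ come from the reference draws, which regression does not have. They give a polynomial loss already for $d=1,2$, where Lipschitz least squares is nearly minimax. To our knowledge these rates, and the resulting separation between the two objectives, are new.

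Three ingredients are adaptations of standard arguments. Lemma A.4 is a moment comparison of the kind used for finite mixtures [6, 18]. The cones in Lemma A.2 come from lower bounds for empirical measures [7]. Appendix B uses the representation of a Gaussian MMD as an $L^2$ distance between kernel smoothers [8].

## 2. Preliminaries

### 2.1. Notation

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants depend only on $d$ unless stated otherwise. The Lebesgue measure of a set $B$ is $|B|$, and $\varepsilon_a,\varepsilon_{ar}$ are independent uniform signs. As in [1], suprema and minimizers are assumed measurable.

### 2.2. The kernel

Let $K(u,u')=k(u-u')$ with $k(x)=e^{-x^2/2}$, and let $\mathcal K$ be its reproducing kernel Hilbert space. The feature map $\varphi(u)=K(u,\cdot)$ satisfies $\|\varphi\|=\|\varphi'\|=1$ and $\|\varphi''\|=\sqrt3$.

By the Fourier description of $\mathcal K$, it contains $P(u)e^{-bu^2}$ for every polynomial $P$ and every $0<b<1$. Taking $P(u)=u$ and $b$ small gives, for each $\epsilon>0$, a function
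$$\psi_\epsilon\in\mathcal K\quad\text{with}\quad|\psi_\epsilon'-1|\le\epsilon\ \text{ on }[-2,2].\tag{2.1}$$

### 2.3. Two tools from empirical process theory

Let $\mathcal P$ be a family of nondecreasing functions with values in a common interval of length $b$. For every probability measure $\mu$, its $\epsilon$-entropy in $L^2(\mu)$ is at most $Cb/\epsilon$ [17, §2.7]. Dudley's entropy bound then gives, for any points $x_1,\dots,x_N$,
$$\mathbb E\sup_{p\in\mathcal P}\sum_a\varepsilon_ap(x_a)\lesssim b\sqrt N,\qquad \mathbb E\sup_{\substack{p,p'\in\mathcal P\\ \|p-p'\|_\infty\le\rho}}\sum_a\varepsilon_a(p-p')(x_a)\lesssim\sqrt{Nb(\rho\wedge b)}.\tag{2.2}$$

Maurer's contraction inequality [12] states that, for $L$-Lipschitz functions $h_a:\mathbb R^s\to\mathbb R$ and a set $S\subset(\mathbb R^s)^N$,
$$\mathbb E\sup_{z\in S}\sum_a\varepsilon_ah_a(z_a)\le\sqrt2L\,\mathbb E\sup_{z\in S}\sum_{a,r}\varepsilon_{ar}z_{ar}.\tag{2.3}$$

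## 3. Problem setup

Let $\mathcal Y=[0,1]^d$ and $\mathcal V=[0,1]$. The reference measure on $\mathcal V$ is uniform. We observe i.i.d. pairs $(y_i,u_i)_{i\le m}$ from a law $\nu$ on $\mathcal Y\times\mathbb R$ with uniform $\mathcal Y$-marginal. The hypothesis class is
$$\mathcal T=\big\{T:\mathcal Y\times\mathcal V\to[-2,2]\ :\ T(y,\cdot)\text{ is nondecreasing},\ \ |T(y,v)-T(y',v)|\le|y-y'|\big\}.$$
These are the bounded Knothe–Rosenblatt (conditional quantile) maps that are $1$-Lipschitz in $y$. We write $T^\dagger\in\mathcal T$ when $\nu$ is generated by such a map.

Set $g_T(y)=\int\varphi(T(y,v))\,dv$ and $g^\dagger(y)=\int\varphi\,d\nu(\cdot\mid y)$. The average conditional estimation error and the bias are
$$D(T)=\int_{\mathcal Y}\|g_T(y)-g^\dagger(y)\|^2dy,\qquad \mathcal E_{\rm Bias}^2=\inf_{T\in\mathcal T}D(T).$$
The two estimators are those of [1, §3]. All reference draws are i.i.d. and independent of the data.

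**Problem 3.1 (Conditional minimization).** For $n\ge2$, let $\widehat T^{m,n}$ minimize over $\mathcal T$
$$M^n(T)=\frac1m\sum_{i}\Big[1-\frac2n\sum_jK(T(y_i,v_{ij}),u_i)+\frac1{n(n-1)}\sum_{j\ne l}K(T(y_i,v_{ij}),T(y_i,v_{il}))\Big].$$
For $n=\infty$, averages over reference draws are read as integrals.

**Problem 3.2 (Joint minimization).** With $r_i(T)=\varphi(u_i)-\varphi(T(y_i,v_i))$, let $\widehat T^m_\sigma$ minimize over $\mathcal T$
$$J_\sigma(T)=\frac1{m^2}\sum_{i,j}e^{-|y_i-y_j|^2/(2\sigma^2)}\langle r_i(T),r_j(T)\rangle.$$

Minimizers exist by Helly's selection theorem. Our results hold for every choice of minimizer.

## 4. Error analysis of the conditional minimizer

### 4.1. Worst-case error

**Theorem 4.1.** Let $d\ge3$, $2\le n\le\infty$ and $\ell=m^{-1/d}\vee(mn)^{-1/(d+1)}$.

1. For every $\nu$, we have $\mathbb ED(\widehat T^{m,n})\le\mathcal E^2_{\rm Bias}+C\ell$.
2. For $m\ge m_0(d)$, there is $T^\dagger\in\mathcal T$ for which $D(\widehat T^{m,n})\ge c\ell$ with probability at least $9/10$.

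**Remark 4.2.** The embeddings $g_T$ are Lipschitz, and their values lie within $\delta$ of a subspace of dimension $O(\log(1/\delta))$. Their entropy exponent is therefore $\gamma=d$, up to logarithms. So the term $m^{-1/\gamma}$ mentioned in [1, §4.1] is attained, and the rate $m^{-2/(2+\gamma)}$ does not extend to these classes. Nor does the reference-sampling term $(mn)^{-1/2}$, which becomes $(mn)^{-1/(d+1)}$.

### 4.2. Error at a fixed target

The hard target in Theorem 4.1 depends on $m$ and saturates the Lipschitz constraint. The following targets do neither.

**Assumption 4.3.** Under $\nu$, we have $U=f(Y)+\xi$, where $|f|\le\frac12$ and $f$ is $\frac12$-Lipschitz. The noise $\xi$ is independent of $Y$, is nonconstant, and takes finitely many values in $[-1,1]$.

Such a target has $T^\dagger\in\mathcal T$. Let $W(T)=\|T-T^\dagger\|_{L^2(\mathcal Y\times\mathcal V)}$. This is the root mean square $2$-Wasserstein distance between the true and generated conditionals.

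**Theorem 4.4.** Suppose Assumption 4.3 holds. Constants may depend on $d$ and on the law of $\xi$, as well as on $\theta$ in part 1 and on $n$ in part 2.

1. Let $d\ge2$, $\theta<3/(4d)$ and $2\le n\le m^\theta$. For large $m$,
$$\mathbb ED(\widehat T^{m,n})\asymp(mn)^{-\frac4{4d+3}},\qquad \mathbb EW(\widehat T^{m,n})\asymp(mn)^{-\frac1{4d+3}}.$$
2. Let $d=1$ and fix $n<\infty$. For large $m$,
$$m^{-4/7}(\log m)^{-16}\lesssim\mathbb ED(\widehat T^{m,n})\lesssim m^{-4/7}(\log m)^3.$$

The lower bounds also hold with probability at least $9/10$.

For fixed $n$ and $d\ge3$, the worst-case exponent is $4/(4d+4)$. An independent coin, with exponent $4/(4d+3)$, is thus almost as hard for this estimator as the worst target in the class.

**Remark 4.5 (Approximate minimizers and subclasses).** The proofs show that every accurate map misses the minimum of $M^n$ by $c\ell$ in Theorem 4.1, and by $c(mn)^{-4/(4d+3)}$ in Theorem 4.4. The lower bounds therefore hold for approximate minimizers with smaller tolerance. The target and competitor used for Theorem 4.1 satisfy $0\le\partial_vT\le1$. That theorem is thus unchanged if $\mathcal T$ is restricted to maps that are also $1$-Lipschitz in $v$.

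### 4.3. High-level strategy

Consider a map with slack in its $y$-constraint and slope $t$ in $v$. It can be moved by $\rho$ on a box of side $\rho$ in $y$ and $\rho/t$ in $v$ without leaving $\mathcal T$. Such boxes isolate the points $(y_i,v_{ij})$ when $\rho\asymp(t/(mn))^{1/(d+1)}$. Fitting these points one at a time lowers $M^n$ by order $\rho$.

On an atom the true slope is zero. Raising it to $t$ without changing the mean moves the embedding by $O(t^2)$, and so costs $O(t^4)$. Balancing $t^4$ against $\rho$ gives Theorem 4.4.

For Theorem 4.1 we take a target that is a sawtooth of period $h$ in $y$. Flattening it costs $h^2$ and frees enough slack to gain order $\ell$.

In both cases the main work is to show that no accurate map achieves a comparable gain. We do this by chaining over dyadic cubes in $\mathcal Y$.

## 5. Error analysis of the joint minimizer

**Theorem 5.1.** Let $d\ge1$ and $0<\sigma\le1$. For every $\nu$,
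$$\mathbb ED(\widehat T^m_\sigma)\lesssim\mathcal E_{\rm Bias}^2+\sigma^2+\frac1{m\sigma^d}.$$
For $\sigma=m^{-1/(d+2)}$, with the infimum taken over all estimators,
$$\sup_{T^\dagger\in\mathcal T}\mathbb ED(\widehat T^m_\sigma)\asymp\inf_{\widehat T}\sup_{T^\dagger\in\mathcal T}\mathbb ED(\widehat T)\asymp m^{-\frac2{d+2}}.$$

This rate is polynomially faster than that of the conditional estimator throughout the ranges of Theorems 4.1 and 4.4.

**Remark 5.2.** The bound in [1, §5.3] assumes a generalization estimate that is verified there for parametric classes. Even with that estimate, its smoothness exponent is $\frac12$ for a uniform marginal, which gives $m^{-1/(d+1)}$. Theorem 5.1 needs no such assumption and has no loss from the boundary.

The reason for the reversal is that $J_\sigma$ is a squared norm, so the amount by which a map can overfit enters the error squared. The unbiased objective $M^n$ rewards overfitting to first order.

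## 6. Conclusion

Over Lipschitz Knothe–Rosenblatt maps, minimizing an unbiased surrogate of the conditional error is polynomially worse, in that same error, than minimizing a joint MMD. This is consistent with the theorems of [1], but it limits the principle drawn from them.

Our comparison keeps the class fixed, so it does not rule out repairing the conditional estimator with a penalty or a smaller class. Theorem 4.4 concerns reference draws that are held fixed during training, as in [1]. Redrawing them at every step targets $M^\infty$, to which Theorem 4.1 still applies. The rate at a fixed target remains open for larger $n$ and for continuous noise.

## Appendix A. Proofs of the results in Section 4

### A.1. Centering

Fix a $1$-Lipschitz $f:\mathcal Y\to[-1,1]$ and put $\xi_i=u_i-f(y_i)$. To each $T\in\mathcal T$ we associate $q=T-f$. Then $q$ is $2$-Lipschitz in $y$, and each $q(y,\cdot)$ lies in the set $\mathcal Q$ of nondecreasing functions $\mathcal V\to[-3,3]$. For $p:\mathcal V\to\mathbb R$ define $g_p=\int\varphi(p(v))\,dv$ and
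$$\Lambda_i(p)=\frac1{n(n-1)}\sum_{j\ne l}H_{\xi_i}(p(v_{ij}),p(v_{il})),\qquad H_u(a,b)=k(a-b)-k(a-u)-k(b-u).$$
By translation invariance, $M^n(T)=1+\frac1m\sum_i\Lambda_i(q(y_i,\cdot))$. The first and second derivatives of $H_u$ are bounded uniformly in $u$. In particular,
$$|\Lambda_i(p)-\Lambda_i(p')|\lesssim\frac1n\sum_j|p-p'|(v_{ij}).\tag{A.1}$$

Let $Z(q)$ be $\frac1m\sum_i\Lambda_i(q(y_i,\cdot))$ minus its expectation. Then $M^n(T)=\text{const}+D(T)+Z(q)$.

Call the target *additive* if $T^\dagger(y,v)=f(y)+q^\dagger(v)$ with $q^\dagger\in\mathcal Q$. In that case
$$L(q):=M^n(f+q)-M^n(T^\dagger)=D(f+q)+Z(q)-Z(q^\dagger).\tag{A.2}$$

### A.2. Fluctuations of the objective

Let $\mathcal Q(s)=\{p\in\mathcal Q:\|p-q^\dagger\|_2\le s\}$ and $\mathcal Q(\infty)=\mathcal Q$. For a cube $B\subset\mathcal Y$, let $Z_B(p)$ be $\frac1m\sum_i\mathbf 1_B(y_i)\Lambda_i(p)$ minus its expectation. Define
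$$X_B(\rho,s)=\sup\{Z_B(p)-Z_B(p'):\ p,p'\in\mathcal Q(s),\ \|p-p'\|_\infty\le\rho\}.$$

**Lemma A.1.** For every $\nu$,
$$\|X_B(\rho,\infty)\|_{L^2(\mathbb P)}\lesssim\sqrt{|B|/m}\,\big(\rho+\sqrt{\rho/n}\big).\tag{A.3}$$
The same bound holds with $\frac1n\sum_jp(v_{ij})$ in place of $\Lambda_i(p)$. If $q^\dagger$ takes finitely many values, then, with constants depending on $q^\dagger$,
$$\|X_B(\rho,s)\|_{L^2(\mathbb P)}\lesssim\sqrt{|B|/m}\,\big(\rho+\sqrt{\rho s/n}\big),\tag{A.4}$$
$$\|X_B(6,s)\|_{L^2(\mathbb P)}\lesssim\sqrt{|B|/m}\,(s\wedge1)\log(e+1/s).\tag{A.5}$$

*Proof.* We may assume $\rho\le6$. Suppose $\mathcal V$ is partitioned, up to a null set, into intervals $J$ such that on $J$ all members of $\mathcal Q(s)$ take values in a common interval of length $b_J\le6$. Put $F=\sum_J(\rho\wedge b_J)\mathbf 1_J$. We claim that
$$\|X_B(\rho,s)\|_{L^2(\mathbb P)}\lesssim\sqrt{\frac{|B|}m}\Big(\|F\|_2+\frac1{\sqrt n}\sum_J\sqrt{|J|\,b_J(\rho\wedge b_J)}\Big).\tag{A.6}$$

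Every admissible pair satisfies $|p-p'|\le F$ almost everywhere. By (A.1) and the Efron–Stein inequality over the $m$ independent blocks, $\operatorname{Var}X_B\lesssim|B|\|F\|_2^2/m$. It remains to bound the mean.

Split $\Lambda_i=\bar\Lambda_i+(\Lambda_i-\bar\Lambda_i)$, where $\bar\Lambda_i(p)=\|g_p\|^2-2\langle g_p,\varphi(\xi_i)\rangle$ is the expectation over the reference draws. The increment $\bar\Lambda_i(p)-\bar\Lambda_i(p')$ is the inner product of $(1,\varphi(\xi_i))\in\mathbb R\oplus\mathcal K$ with a vector that does not depend on $i$ and has norm $O(\|F\|_2)$. The variance formula for Hilbert-valued averages bounds its contribution by $C\|F\|_2\sqrt{|B|/m}$.

The second part vanishes if $n=\infty$. Otherwise, condition on the data and write each $U$-statistic as an average, over permutations, of means over $n'=\lfloor n/2\rfloor$ disjoint pairs. Jensen's inequality and symmetrization bound its contribution by
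$$\frac2{mn'}\,\mathbb E\sup_{p,p'}\sum_{a=1}^N\varepsilon_a\big[H_a(p(x_a),p(x_a'))-H_a(p'(x_a),p'(x_a'))\big].$$
Here $N=n'\#\{i:y_i\in B\}$, the points $x_a,x_a'$ are i.i.d. uniform, and each $H_a$ is one of the $H_{\xi_i}$.

For $\delta\in[-\rho,\rho]^2$, the quantity $H_a(z+\delta)-H_a(z)$ is a $C$-Lipschitz function of $(\rho z,\delta)$. By (2.3), the expected supremum is at most a constant times
$$\rho\,\mathbb E\sup_p\sum_a\varepsilon_ap(x_a)+\mathbb E\sup_{p,p'}\sum_a\varepsilon_a(p-p')(x_a).$$
Apply (2.2) on each $J$, which contains $mn'|B||J|$ of the points $x_a$ in expectation. Since $\rho b_J\lesssim\sqrt{b_J(\rho\wedge b_J)}$, this proves (A.6). The same proof covers $H(a,b)=(a+b)/2$, for which $\bar\Lambda_i(p)=\int p$.

Taking $J=\mathcal V$ and $b_J=6$ gives (A.3).

If $q^\dagger$ is a step function, split each step at its midpoint and then dyadically toward both endpoints. Each resulting $J$ is at distance at least $|J|$ from the endpoints of its step. By monotonicity, every $p\in\mathcal Q(s)$ satisfies $|p-q^\dagger|\le s|J|^{-1/2}$ on $J$. So we may take $b_J=6\wedge2s|J|^{-1/2}$. The lengths $|J|$ form finitely many geometric sequences, whence
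$$\sum_J|J|^{1/4}\lesssim1,\qquad\|F\|_2\le\sum_J|J|^{1/2}b_J\lesssim(s\wedge1)\log(e+1/s).$$
Together with $\|F\|_2\le\rho$, these give (A.4) and (A.5). ∎

We now set up the chaining. For dyadic $\rho\le1$, let $\mathcal B_\rho$ be the partition of $\mathcal Y$ into cubes of side $\rho$. For $B\in\mathcal B_\rho$ put $q_B(v)=\inf_{y\in B}q(y,v)$, so that $q_B\in\mathcal Q$. Set $q^\rho(y,\cdot)=q_B$ for $y\in B$. Writing $B'$ for the parent of $B$, we have
$$Z(q^\rho)-Z(q^{2\rho})=\sum_{B\in\mathcal B_\rho}\big[Z_B(q_B)-Z_B(q_{B'})\big],\qquad\|q_B-q_{B'}\|_\infty\le4\sqrt d\,\rho.\tag{A.7}$$
At the two ends of the chain, for any fixed $p_0\in\mathcal Q$,
$$|Z(q)-Z(q^\rho)|\lesssim\rho,\qquad|Z(q^1)-Z(p_0)|\le X_{\mathcal Y}(6,\infty).\tag{A.8}$$

### A.3. The gain from overfitting

**Lemma A.2.** Let the target be additive with nonconstant noise. Assume one of the following:

- (a) $I\subset\mathcal V$ is a fixed interval of positive length, $0<t\le1$, and $\rho=(t/(mn))^{1/(d+1)}\ge m^{-1/d}$.
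- (b) $q^\dagger(v)=v/2$, $I=\mathcal V$, $t=0$, and $\rho=m^{-1/d}$.

Let $\mathcal W$ consist of the functions $w$ that vanish off $\mathcal Y\times I$ and, on that set, satisfy
$$|w|\le\rho,\qquad|w(y,v)-w(y',v')|\le\tfrac12\big(|y-y'|+t|v-v'|\big).$$
There is $c_0=c_0(d,I,q^\dagger)>0$ with the following property. Let $q_0$ be deterministic, and suppose $a=\|q_0-q^\dagger\|_\infty$ satisfies $a\to0$ and $a/\sqrt m=o(\rho)$ as $m\to\infty$. Then, with probability tending to one, some $w\in\mathcal W$ satisfies
$$L(q_0+w)\le D(f+q_0)-c_0\rho.$$

*Proof.* The derivative of $L$ at $q^\dagger$ is $L'w=\frac2{mn}\sum_{i,j}A_{ij}w(y_i,v_{ij})$, where
$$A_{ij}=\frac1{n-1}\sum_{l\ne j}k'\big(q^\dagger(v_{ij})-q^\dagger(v_{il})\big)-k'\big(q^\dagger(v_{ij})-\xi_i\big).$$
We first show that $\mathbb E\inf_{\mathcal W}L'w\le-c\rho$.

*Case (a).* Let $\xi'$ be an independent copy of $\xi$. The function $x\mapsto\mathbb E|k'(x-\xi)-k'(x-\xi')|$ is continuous. It is positive on the support of $\xi$, because $k'$ vanishes only at $0$. The variable $\xi_i$ is independent of all the points $z_{ij}=(y_i,v_{ij})$, and only the last term of $A_{ij}$ depends on it. Hence $\mathbb E[\,|A_{ij}|\mid z\,]\ge c$.

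Use the distance $|y-y'|+t|v-v'|$. Call $z_{ij}$ *isolated* if $v_{ij}\in I$ and no other point lies within distance $\rho/8$. Given $z_{ij}$, the expected number of other points within that distance is at most
$$\frac{mn(\rho/4)^{d+1}}t+\frac{n\rho}{4t}=4^{-d-1}+\frac1{4m\rho^d}\le\frac12.$$
So each point is isolated with probability at least $|I|/2$. On $\mathcal Y\times I$ define
$$w(z)=-\frac12\sum_{z_{ij}\text{ isolated}}\operatorname{sign}(A_{ij})\big(\rho/16-\operatorname{dist}(z,z_{ij})\big)_+.$$
The cones have disjoint supports, so $w\in\mathcal W$. Moreover $L'w=-\frac{\rho}{16mn}\sum_{\text{isolated}}|A_{ij}|$, whose expectation is at most $-c\rho$.

*Case (b).* Now $w$ depends only on $y$. Since $k'$ is odd, $L'w=\frac2m\sum_i\bar A_iw(y_i)$ with $\bar A_i=-\frac1n\sum_jk'(v_{ij}/2-\xi_i)$. We have $k''\le-\frac12$ on $[-\frac12,\frac12]$, so $\bar A_i$ has slope at most $-\frac12$ in the uniform variable $\xi_i$. Hence $\mathbb E[\,|\bar A_i|\mid y\,]\ge c$. The same cones, centered at the isolated points $y_i$, give the claim.

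In both cases, changing one block changes $\inf_{\mathcal W}L'w$ by $O(\rho/m)$. McDiarmid's inequality gives $\inf_{\mathcal W}L'w\le-c\rho/2$ with probability at least $1-e^{-c'm}$. By Taylor's theorem,
$$L(q_0+w)\le L(q_0)+L'w+C\rho(a+\rho).$$
Finally, $L(q_0)$ has mean $D(f+q_0)$ and variance $O(a^2/m)=o(\rho^2)$. ∎

### A.4. Proof of Theorem 4.1

Fix $\lambda\ge1$, and let $R\le1$ be dyadic with $\lambda\ell\le R<2\lambda\ell$. Combine (A.3), (A.7) and (A.8). Since $d\ge3$, the resulting sum is dominated by its finest level:
$$\mathbb E\sup_{T\in\mathcal T}|Z(q^R)-Z(p_0)|\lesssim\sum_{\text{dyadic }\rho\in[R,1]}\frac{\rho+\sqrt{\rho/n}}{\sqrt{m\rho^d}}\lesssim\ell\big(\lambda^{1-d/2}+\lambda^{(1-d)/2}\big)\lesssim\frac\ell{\sqrt\lambda}.\tag{A.9}$$

**Upper bound.** Take $f=0$ and $\lambda=1$. Minimality gives $D(\widehat T^{m,n})\le\mathcal E^2_{\rm Bias}+2\sup_T|Z(q)-Z(p_0)|$. Now apply (A.8) and (A.9).

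**Lower bound.** For $1/h\in\mathbb N$, take $f(y)=\operatorname{dist}(y^{(1)},h\mathbb Z)$, where $y^{(1)}$ is the first coordinate, and take $q^\dagger(v)=v/2$. Accurate maps must have nearly the same $y$-gradient as this target.

**Lemma A.3.** For each $\epsilon>0$ there is $\delta>0$, independent of $h$, such that every $T\in\mathcal T$ with $D(T)\le\delta h^2$ satisfies $\|\nabla_yq\|_{L^2(\mathcal Y\times\mathcal V)}^2\le10\epsilon$.

*Proof.* Let $s_h=\partial_1f\in\{\pm1\}$. Since $|\nabla_yT|\le1$, almost everywhere
$$|\nabla_yq|^2\le2-2s_h\partial_1T=-2s_h\partial_1q.$$
With $\psi_\epsilon$ from (2.1), set
$$\Phi(y)=\langle\psi_\epsilon,g_T(y)-g^\dagger(y)\rangle=\int[\psi_\epsilon(T)-\psi_\epsilon(T^\dagger)]\,dv.$$
Then $\|\Phi\|_2\le\|\psi_\epsilon\|\sqrt{D(T)}$ and $|\partial_1\Phi-\int\partial_1q\,dv|\le2\epsilon$.

Choose a smooth $1$-periodic $\chi$ with $\chi(0)=0$, $|\chi|\le1$ and $\|\chi-s_1\|_{L^1(0,1)}\le\epsilon$. Using $|\partial_1q|\le2$ and integrating by parts,
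$$\Big|\iint s_h\,\partial_1q\Big|\le4\epsilon+\Big|\int\chi(y^{(1)}/h)\,\partial_1\Phi\Big|\le4\epsilon+\|\chi'\|_\infty\|\psi_\epsilon\|\sqrt\delta.$$
Choose $\delta$ so that the last term is at most $\epsilon$. ∎

For $y\in B\in\mathcal B_R$, let $\omega(y,v)=\sup_Bq(\cdot,v)-\inf_Bq(\cdot,v)$. By (A.1),
$$|Z(q)-Z(q^R)|\lesssim\frac1{mn}\sum_{i,j}\omega(y_i,v_{ij})+\iint\omega.$$
On each cube, $\omega$ is a difference of two members of $\mathcal Q$ and is bounded by $2\sqrt dR$. By the second assertion of Lemma A.1, the empirical average differs from $\iint\omega$, uniformly in $T$, by a quantity of expectation $O(\ell/\sqrt\lambda)$.

Morrey's inequality on each cube, Jensen's inequality and $|\nabla_yq|\le2$ give
$$\iint\omega\lesssim R\|\nabla_yq\|_{L^{d+1}}\lesssim\lambda\ell\,\|\nabla_yq\|_{L^2}^{2/(d+1)}.$$
Combining these bounds with (A.9) and Lemma A.3, for large $m$,
$$\mathbb E\sup_{D(T)\le\delta h^2}|Z(q)-Z(q^\dagger)|\lesssim\ell\big(\lambda^{-1/2}+\lambda\epsilon^{1/(d+1)}\big).\tag{A.10}$$

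Now apply Lemma A.2 with $\rho=\ell$. Use case (a) with $I=\mathcal V$ and $t=1$ if $(mn)^{-1/(d+1)}\ge m^{-1/d}$, and case (b) otherwise. Take $h=1/\lceil(c_0\ell/2)^{-1/2}\rceil$ and $q_0=q^\dagger-f$.

Then $a\le h$, $h/\sqrt m=o(\ell)$ and $D(f+q_0)\le h^2\le c_0\ell/2$. Each map $f+q_0+w=v/2+w$ belongs to $\mathcal T$. Therefore $\min L\le-c_0\ell/2$ with probability tending to one, uniformly in $n$.

In (A.10), choose $\lambda$ large and then $\epsilon$ small. By (A.2) and Markov's inequality, with probability at least $19/20$ every $T$ with $D(T)\le\delta h^2$ has $L(q)\ge-c_0\ell/4$. On the intersection of the two events no such $T$ is a minimizer, so $D(\widehat T^{m,n})>\delta h^2\gtrsim\ell$. ∎

### A.5. Proof of Theorem 4.4

Take $f$ from Assumption 4.3, and let $q^\dagger$ be the quantile function of $\xi$.

**Lemma A.4.** Every $T\in\mathcal T$ satisfies $W(T)^4\lesssim D(T)$.

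*Proof.* Fix $y$ and put $p=q(y,\cdot)$. By translation invariance, $r(y):=\|g_T(y)-g^\dagger(y)\|=\|g_p-g_{q^\dagger}\|$. Let $a_j$ denote the atoms of $\xi$, and let $\pi$ be a nondecreasing nearest-atom map.

The function $e^{-u^2/2}\prod_j(u-a_j)^2$ lies in $\mathcal K$, vanishes at the atoms, and is at least $c(u-\pi(u))^2$ on $[-3,3]$. Testing against it gives $\|p-\pi\circ p\|_2^2\lesssim r(y)$.

Hermite interpolation gives $\phi_j=P_je^{-u^2/2}\in\mathcal K$ with $\phi_j(a_l)=\mathbf 1_{j=l}$ and $\phi_j'(a_l)=0$. Thus
$$|\phi_j(u)-\mathbf 1_{\pi(u)=a_j}|\lesssim(u-\pi(u))^2.$$
Testing against $\phi_j$ shows that $\pi\circ p$ and $q^\dagger$ give each atom the same mass up to $O(r(y))$. Both functions are nondecreasing, so they differ on a set of measure $O(r(y))$. Hence $\|p-q^\dagger\|_2^2\lesssim r(y)$. Integrate over $y$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma A.5.** Let $\Gamma(t)$ be the $L^2(\mathbb P)$ norm of $\sup_{W(T)\le t}|Z(q)-Z(q^\dagger)|$. For $m\ge2$ and $t\ge1/m$,
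$$\Gamma(t)\lesssim\begin{cases}(t/(mn))^{1/(d+1)}+m^{-1/d}\log m,&d\ge2,\\ \sqrt{t/m}\,(\log m)^2,&d=1.\end{cases}$$

*Proof.* Since $W\le4$, we may assume $t\le4$. Fix a level $\rho$ and put $s=t+\rho$. For $B\in\mathcal B_\rho$, let $s_B=\|q_B-q^\dagger\|_2\vee\|q_{B'}-q^\dagger\|_2$. For every $y\in B$ we have $s_B\le\|q(y,\cdot)-q^\dagger\|_2+4\sqrt d\rho$. So $W(T)\le t$ implies $\sum_B|B|s_B^2\lesssim s^2$.

Define $\bar X_B=\sum_{j\ge0}2^{-j}X_B(4\sqrt d\rho,2^js)$, which does not depend on $T$. Then $X_B(4\sqrt d\rho,s_B)\le2(1+s_B/s)\bar X_B$. By (A.7) and the Cauchy–Schwarz inequality,
$$\sup_{W(T)\le t}|Z(q^\rho)-Z(q^{2\rho})|\lesssim\Big(\sum_B\bar X_B^2/|B|\Big)^{1/2}.$$
By (A.4), the $L^2(\mathbb P)$ norm of the right side is at most a constant times
$$\frac{\rho+\sqrt{\rho t/n}}{\sqrt{m\rho^d}}.\tag{A.11}$$

For $d\ge2$, sum (A.11) from the top level down to $\rho_1\asymp(t/(mn))^{1/(d+1)}\vee m^{-1/d}$. The first terms sum to $O(m^{-1/d}\log m)$, and the second terms to $O((t/(mn))^{1/(d+1)})$. By (A.8), the ends of the chain contribute $O(\rho_1+m^{-1/2})$.

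For $d=1$, start instead at a level $\rho_0\asymp t$. Apply the same weighting argument to
$$Z(q^{\rho_0})-Z(q^\dagger)=\sum_B\big[Z_B(q_B)-Z_B(q^\dagger)\big],$$
now with $X_B(6,\cdot)$ and (A.5). Since $\sum_j2^{-j}(2^js\wedge1)\lesssim s\log(e+1/s)$, this term contributes $O((mt)^{-1/2}t\log^2m)$. Stop at a level $\rho_1\le\rho_0$ with $\rho_1\asymp\sqrt{t/m}$. By (A.11) and (A.8), each of the $O(\log m)$ intermediate levels and the remainder contribute $O(\sqrt{t/m})$. ∎

Set $\tau=(mn)^{-1/(4d+3)}$, so that $(\tau/(mn))^{1/(d+1)}=\tau^4$. In both parts of the theorem,
$$m^{-1/d}\log m=o(\tau^4),\qquad m^{-1/2}=o(\tau^3).$$
For $x\tau\ge1/m$, Lemma A.5 becomes
$$\Gamma(x\tau)\lesssim\begin{cases}\big(x^{1/(d+1)}+o(1)\big)\tau^4,&d\ge2,\\ x^{1/2}\tau^4(\log m)^2,&d=1.\end{cases}\tag{A.12}$$

**Upper bounds.** By (A.2), the minimizer satisfies $D\le|Z(q)-Z(q^\dagger)|$. Lemma A.4 and Chebyshev's inequality give, for $x\ge1$,
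$$\mathbb P\big((x\tau)^4<D(\widehat T^{m,n})\le(2x\tau)^4\big)\le\frac{\Gamma(Cx\tau)^2}{(x\tau)^8}.$$
The right side is $O(x^{-7})$ for $d\ge2$ and $O(x^{-7}\log^4m)$ for $d=1$. Sum over dyadic $x\ge1$ in the first case, and over dyadic $x\ge(\log m)^{4/7}$ in the second. This gives $\mathbb ED\lesssim\tau^4$ and $\mathbb ED\lesssim\tau^4(\log m)^{16/7}$, respectively. The bound on $\mathbb EW$ follows from Lemma A.4 and Jensen's inequality.

**Lower bounds.** Let $I$ be a step of $q^\dagger$, with midpoint $\bar v$. For a small constant $\kappa>0$, put
$$t=\kappa\tau,\qquad q_0(v)=q^\dagger(v)+t(v-\bar v)\mathbf 1_I(v).$$
Since $q^\dagger$ is constant on $I$ and $\int_I(v-\bar v)\,dv=0$, the first-order term of $g_{q_0}-g_{q^\dagger}$ vanishes. Thus $D(f+q_0)\le Ct^4$.

Lemma A.2(a) applies with $\rho=\kappa^{1/(d+1)}\tau^4$. For large $m$, every $f+q_0+w$ with $w\in\mathcal W$ belongs to $\mathcal T$:

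- It is $1$-Lipschitz in $y$ and bounded by $\frac32+o(1)$.
- Its slope on $I$ is at least $t/2$.
- The jumps of $q^\dagger$ at the ends of $I$ change by $o(1)$, so they remain positive.

Hence, for $\kappa$ small enough and with probability tending to one,
$$\min L\le\big(C\kappa^4-c_0\kappa^{1/(d+1)}\big)\tau^4\le-c_1\tau^4$$
for a constant $c_1>0$.

Take $x=c_2$ if $d\ge2$ and $x=c_2(\log m)^{-4}$ if $d=1$, with $c_2$ small. By (A.2), (A.12) and Chebyshev's inequality, with probability at least $19/20$ every $T$ with $W(T)\le x\tau$ has $L(q)\ge-c_1\tau^4/2$. So $W(\widehat T^{m,n})>x\tau$ with probability at least $9/10$ for large $m$. On that event, Lemma A.4 gives $D(\widehat T^{m,n})\gtrsim x^4\tau^4$. ∎

## Appendix B. Proof of Theorem 5.1

**Upper bound.** Let $\phi$ be the density of $N(0,\sigma^2I_d/2)$. Define two elements of $L^2(\mathbb R^d;\mathcal K)$:
$$a_m(x)=\frac1m\sum_i\phi(x-y_i)\varphi(u_i),\qquad b_{m,T}(x)=\frac1m\sum_i\phi(x-y_i)\varphi(T(y_i,v_i)).$$
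Since $\phi*\phi$ is the density of $N(0,\sigma^2I_d)$, the objective $J_\sigma(T)$ is proportional to $\|a_m-b_{m,T}\|_{L^2}^2$. The means are $a=\phi*(g^\dagger\mathbf 1_{\mathcal Y})$ and $b_T=\phi*(g_T\mathbf 1_{\mathcal Y})$. We claim that
$$\Delta:=\|a_m-a\|_{L^2}+\sup_{T\in\mathcal T}\|b_{m,T}-b_T\|_{L^2}\quad\text{satisfies}\quad\mathbb E\Delta^2\lesssim\sigma^2+\frac1{m\sigma^d}.\tag{B.1}$$

The first term has second moment at most $\|\phi\|_2^2/m\lesssim1/(m\sigma^d)$.

For the second term, let $\bar x$ be the projection of $x$ onto $\mathcal Y$. For $y\in\mathcal Y$, replacing $\varphi(T(y,v))$ by $\varphi(T(\bar x,v))$ causes an error of at most $|x-y|$. Moreover,
$$\varphi(T(\bar x,v))=\varphi(-2)+\int_{-2}^2\mathbf 1\{T(\bar x,v)>u\}\,\varphi'(u)\,du.$$
By monotonicity, each set $\{v:T(\bar x,v)>u\}$ is empty or an interval ending at $1$. Therefore, uniformly in $T$,
$$\|b_{m,T}(x)-b_T(x)\|\le5S(x)+R_m(x)+\mathbb ER_m(x).$$
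Here $R_m(x)=\frac1m\sum_i\phi(x-y_i)|x-y_i|$. The quantity $S(x)$ is the supremum, over intervals $I$ ending at $1$, of the absolute deviation of $\frac1m\sum_i\phi(x-y_i)\mathbf 1_I(v_i)$ from its mean.

Symmetrize, order the $v_i$, and apply Doob's inequality. This gives $\mathbb ES(x)^2\lesssim\frac1m\int_{\mathcal Y}\phi(x-y)^2dy$, and hence $\mathbb E\|S\|_2^2\lesssim1/(m\sigma^d)$. Splitting $R_m$ into its mean and fluctuation gives $\mathbb E\|R_m\|_2^2\lesssim\sigma^2+\sigma^2/(m\sigma^d)$. This proves (B.1).

Write $\widehat T=\widehat T_\sigma^m$ and fix $T\in\mathcal T$. Minimality and Young's convolution inequality give
$$\|b_{\widehat T}-b_T\|_{L^2}\le2\|b_T-a\|_{L^2}+2\Delta\le2\sqrt{D(T)}+2\Delta.$$
The function $g_{\widehat T}-g_T$ is $2$-Lipschitz. So, for $x\in\mathcal Y$,
$$\big\|(b_{\widehat T}-b_T)(x)-(\phi*\mathbf 1_{\mathcal Y})(x)\,(g_{\widehat T}-g_T)(x)\big\|\lesssim\sigma.$$
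Since $\sigma\le1$, we have $\phi*\mathbf 1_{\mathcal Y}\ge c$ on $\mathcal Y$. It follows that $\sqrt{D(\widehat T)}\lesssim\sqrt{D(T)}+\Delta+\sigma$. Square, take expectations and minimize over $T$.

**Minimax lower bound.** We use the standard hypercube construction [16, Ch. 2]. Let $\xi$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. The square root of this density is Lipschitz and compactly supported. Hence the laws of $\xi+s$ and $\xi+s'$ have squared Hellinger distance $O((s-s')^2)$. For $|s|,|s'|\le1$, testing against $\psi_{1/2}$ from (2.1) shows that their MMD is at least $c|s-s'|$.

Partition $\mathcal Y$ into cubes $B$ of side $h\asymp m^{-1/(d+2)}$. For signs $\omega_B$ and a small constant $\kappa$, consider the targets
$$U=\xi+\kappa\sum_B\omega_B\mathbf 1_B(Y)\operatorname{dist}(Y,\partial B).$$
Each is generated by a map in $\mathcal T$.

Flipping one sign $\omega_B$ changes the law of one observation by $O(\kappa^2h^{d+2})$ in squared Hellinger distance. For small $\kappa$, the two laws of the full sample are therefore within total variation distance $\frac12$. The flip changes $g^\dagger$ only on $B$, and by at least $c\kappa^2h^{d+2}$ in squared $L^2$ norm. Assouad's lemma, summed over the $h^{-d}$ cubes, bounds the minimax risk below by $ch^2\asymp m^{-2/(d+2)}$. ∎
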